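# Computational limits of mixed logit estimation, with an application to price experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for mixed logit estimation guarantees critical points or local maximizers of the likelihood. We show that, under a standard lattice assumption, no efficient method can offer a general global guarantee. We construct mixed logit models with $n$ independent standard normal covariates and only two normal factors whose data cannot be distinguished in polynomial time from choices made at random. The number of alternatives and the parameters are polynomially bounded in $n$, and the true model improves the log-likelihood by a constant per individual. Approximate likelihood maximization and prediction are therefore both intractable, even under correct specification. Assuming hardness of sparse noisy parity, we also treat independent normal coefficients with bounded attributes: no running-time exponent works for all numbers of alternatives, attribute bounds and accuracies. Finally, we prove that arbitrarily small random price perturbations remove this second obstruction when the price coefficient is nonrandom and bounded away from zero.

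## 1. Introduction

The mixed logit model is a standard tool for estimating demand from discrete choices (see McFadden and Train [22] and Train [24]). Unlike that of the multinomial logit model [20], its log-likelihood is not concave and has to be simulated. The classical asymptotic theory, as in Lee [16], concerns global maximizers or consistent roots, whereas numerical methods return local solutions. Bastin, Cirillo and Toint [3] addressed this discrepancy. They proved that critical points of the simulated likelihood accumulate at critical points of the true one, and gave conditions under which local optimality survives in the limit. Recent stochastic approximation methods for related models reduce the cost of simulation (Frazier, Loaiza-Maya and Nibbering [10], Lee, Liao, Seo and Shin [17]). This leaves a basic question open: if the model is correct and data are plentiful, can one compute an estimate that fits about as well as the true parameter?

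Our first purpose is to answer this question in the negative, assuming hardness of the continuous learning with errors problem of Bruna, Regev, Song and Tang [4]. In our examples the covariates are independent standard normal variables, and the choice probabilities are two-dimensional integrals. The number of alternatives and the scale of the utilities grow polynomially with the number of covariates. No polynomial-time method can even detect that the covariates affect the choices. In particular, adding draws, starting points or observations in polynomial amounts does not help, and neither does fitting a different kind of model. Under an assumption on sparse noisy parities, we obtain a second lower bound for independent normal coefficients, with a fixed number of alternatives and bounded attributes.

To our knowledge, these are the first such lower bounds for the normal mixed logit model. Efficient algorithms are known in other settings. Chierichetti, Kumar and Tomkins [6] treat uniform mixtures of two logits, and Cherapanamjeri, Daskalakis, Farina and Mohammadpour [5] treat probit models without covariates, observed through choices among triples. The closest lower bounds are the lattice-based results for periodic neurons (Song, Zadik and Bruna [23]), one-hidden-layer networks (Li, Zadik and Zampetakis [19]) and misspecified linear classifiers (Diakonikolas, Kane and Ren [8]). From [19, 23] we take the idea of hiding a periodic function of one index. Rotation and sign symmetries were used to build hard networks in [7] and [11].

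Choice data raise a further difficulty. The identity of the chosen alternative is observed, and the model prescribes its entire distribution. We must therefore prevent each of the choice probabilities from revealing the hidden index, up to an error smaller than any given inverse polynomial.

Our second purpose is to identify data that make global estimation tractable. Keane [15] observed that alternative-specific variables are needed in practice to identify multinomial probit models. We show that such variables also have a computational role. Suppose that prices are perturbed at random, by however little, and that their coefficient is nonrandom and bounded away from zero. Under a moment condition on the other attributes, there are then instruments that make McFadden's simulated moment equations [21] monotone about the true parameter. For a fixed number of alternatives, this gives a globally convergent polynomial-time estimator. The argument combines ideas from Lewbel's special regressor [18], which requires large support, from the use of analyticity for identification by Fox, Kim, Ryan and Bajari [9], and from monotone methods for generalized linear models [13, 14].

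Section 2 describes the model and the computational assumptions. Section 3 proves the main lower bound, and Section 4 treats independent coefficients. Section 5 deals with price experiments, and Section 6 concludes.

## 2. Mixed logit estimation and computational assumptions

### 2.1. The estimation problem

An individual faces $J$ alternatives, whose attribute vectors $x_y\in\mathbb R^K$ form the rows of a matrix $X$. The coefficient vector is
$$\beta=\mu+\Gamma\gamma,$$
where $\gamma$ is a standard normal vector independent of $X$. We call its components *factors*, and write $\theta=(\mu,\Gamma)$. The individual maximizes $V_y+\epsilon_y$, where $V=X\beta$ and the $\epsilon_y$ are independent standard Gumbel variables. The choice probabilities are
$$P_y(X,\theta)=E_\gamma[L_y(X\beta)],\qquad L_y(V)=\frac{e^{V_y}}{\sum_{y'}e^{V_{y'}}}.$$
Given $I$ independent observations $(X_i,y_i)$, maximum likelihood estimation is the program
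$$\max_{\theta\in S}\ LL(\theta)=\frac1I\sum_{i=1}^I\ln P_{y_i}(X_i,\theta).\tag{2.1}$$

A familiar special case has individual covariates $x\in\mathbb R^n$ and alternative-specific coefficients:
$$V_y=\beta_{y0}+\beta_y^Tx.\tag{2.2}$$
Here $K=J(n+1)$, and we write $P_y(x,\theta)$.

Parameters need not be identified, so we also consider a task that does not involve them. A *predictor* receives the observations and the attributes $X$ of a new individual, and returns a probability vector $\hat P$. If the data are generated by $\theta^*$, its *error* is
$$E\sum_y|\hat P_y-P_y(X,\theta^*)|.$$
A predictor need not be based on a mixed logit model.

### 2.2. The computational assumptions

Algorithms may be randomized. As is customary, real data are represented with polynomially many digits, and we ignore the resulting exponentially small errors. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. Two sequences of distributions are *indistinguishable* if the advantage of every polynomial-time test tends to zero. The second argument of $N(\cdot,\cdot)$ is the variance.

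Let $w$ be uniform on the unit sphere of $\mathbb R^n$. Given $w$, consider independent pairs $(x,b)$ with
$$x\sim N(0,\mathrm{Id}_n),\qquad b=n\,w^Tx+\nu \pmod{2\pi},\tag{2.3}$$
where $\nu\sim N(0,n^{-2})$ is independent of $x$.

**A.0** Polynomially many pairs (2.3) are indistinguishable from pairs in which $b$ is uniform on $[0,2\pi)$ and independent of $x$.

This is continuous learning with errors. In the normalization of [4], its frequency is $n/\sqrt{2\pi}$ and its noise level is $1/(n\sqrt{2\pi})$. The main theorem of [4] covers any frequency at least $2\sqrt n$ and any noise level in $(0,1)$ whose ratio is polynomially bounded. It gives a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP, here with approximation factor $\tilde O(n^2)$. See also Gupte, Vafa and Vaikuntanathan [12].

Our second assumption is used only in Section 4. Let $\sigma$ be uniform on $\{0,1\}^n$. Given $\sigma$, consider independent pairs $(A,b)$, where $A$ is a uniform $k$-element subset of $\{1,\dots,n\}$, $b\in\{\pm1\}$, and
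$$E[b\mid A]=\tfrac12(-1)^{\sum_{i\in A}\sigma_i}.\tag{2.4}$$

**A.1** For every $c$ there is a $k$ for which no test, even a nonuniform one, runs in time $O(n^c)$ and has advantage at least $1/2$ for all large $n$ between the pairs (2.4) and pairs in which $b$ is uniform and independent of $A$.

This is a weak form of the usual assumption that sparse noisy parity requires time $n^{\Omega(k)}$ (see Alekhnovich [1] and Bangachev, Bresler, Tiegel and Vaikuntanathan [2]).

## 3. Intractability with two normal factors

### 3.1. A family of symmetric models

We place the alternatives at the vertices of four regular polygons in the plane of the two factors. As a hidden index varies, two polygons turn clockwise and two anticlockwise. The choice probabilities then oscillate rapidly in the index.

Let $m\ge2$ be an integer and let $M\ge1$. The $J=4m$ alternatives are the triples
$$y=(j,s,a)\in\mathbb Z_m\times\{\pm1\}\times\{\pm1\},$$
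and we call $a$ the *class* of $y$. Identify the factors with $\gamma=\gamma_1+\mathrm i\gamma_2$. For $z\in\mathbb C$, put $z_{+1}=z$, $z_{-1}=\bar z$, and
$$V_y=Mm^2\,\mathrm{Re}\Big(\bar\gamma\,z_s\,e^{\mathrm i(2\pi j+sa\pi/4)/m}\Big).\tag{3.1}$$
Writing $\gamma=\rho e^{\mathrm it/m}$ and $z=re^{\mathrm i\phi/m}$, we obtain
$$V_y=Mm^2\rho r\cos\frac{t-t_y}{m},\qquad t_y=2\pi j+s\Big(\phi+\frac{a\pi}4\Big).\tag{3.2}$$
Here $t$ is uniform on the circle $\mathbb R/2\pi m\mathbb Z$, and $\rho$ is independent of $t$ with density $\rho e^{-\rho^2/2}$. The expected class of the chosen alternative is
$$q(\phi,r)=E_\gamma\sum_{y=(j,s,a)}a\,L_y(V).$$

**Lemma 3.1.** *Alternative $(j,s,a)$ is chosen with probability $(1+a\,q(\phi,r))/J$. The function $q$ is odd and $2\pi$-periodic in $\phi$, and $|q|\le13/14$.*

*Proof.* The maps $t\mapsto t+2\pi$ and $t\mapsto-t$ preserve the law of $t$. The first shifts $j$, and the second exchanges $(j,s,a)$ with $(-j,-s,a)$. All $2m$ alternatives of a class are therefore equally likely, which proves the first claim. Adding $2\pi$ to $\phi$ relabels $(j,s,a)$ as $(j+s,s,a)$. Changing the sign of $\phi$ relabels it as $(j,-s,-a)$. Hence $q$ is periodic and odd.

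It remains to bound $q$ for $0<\phi<\pi$. The largest $V_y$ belongs to the point $t_y$ nearest to $t$, and by symmetry we may take $t\in[0,\pi]$. Each class occupies exactly one position in this interval, and class $+1$ has the larger one. The midpoint of these two positions is the projection $\bar\phi$ of $\phi$ onto $[\pi/4,3\pi/4]$. Thus
$$P[\text{the nearest point has class }{+1}]=1-\bar\phi/\pi\in[\tfrac14,\tfrac34].\tag{3.3}$$

Now fix $\gamma$. Let $Z_{s,a}=\sum_je^{V_{(j,s,a)}}$, and let $Z^*=\max_ye^{V_y}$ be attained at $(j_0,s_0,a_0)$. The function
$$\tau\mapsto\min\{Z^*,\ \exp(Mm^2\rho r\cos((t-\tau)/m))\}$$
equals $e^{V_y}$ at $t_y$ and has total variation at most $2Z^*$ on the circle. Pair each point of polygon $(s,a)$ with the next point of polygon $(s_0,a_0)$. The arcs joining these pairs do not overlap, so
$$Z_{s,a}\le Z_{s_0,a_0}+2Z^*\le3Z_{s_0,a_0}.$$
Given $\gamma$, class $a_0$ is thus chosen with probability at least $1/7$. By (3.3), each class has unconditional probability at least $1/28$. □

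We need $q$ to be smooth and far from zero, uniformly in $m$. This is the reason for the factor $m^2$ in (3.1).

**Lemma 3.2.** *(i) For fixed $M$, each partial derivative of $q$ is bounded on $\mathbb R\times[1,2]$, uniformly in $m$.*

*(ii) There is an integer $M$ such that, for all $m\ge2$,*
$$\frac1{2\pi}\int_0^{2\pi}q(\phi,1)^2\,d\phi\ge0.165.$$

*Proof.* Let $d_y\in[0,\pi m]$ be the distance from $t$ to $t_y$ on the circle, and let $d=\min_yd_y\le\pi$. Since $\sin\tau\ge0.3\,\tau$ on $[0,3\pi/4]$, we have, for $r\geq1$,
$$\max_{y'}V_{y'}-V_y=2Mm^2\rho r\sin\frac{d_y+d}{2m}\sin\frac{d_y-d}{2m}\ge\frac{M\rho}{25}(d_y^2-d^2).$$
Consequently
$$L_y(V)\le\exp\big(-M\rho(d_y^2-d^2)/25\big).\tag{3.4}$$

We first prove (i). Subtract $Mm^2\rho r$ from all utilities, which leaves the $L_y$ unchanged. The utilities become $\tilde V_y=M\rho r\,c(t-t_y)$, where $c(\tau)=m^2(\cos(\tau/m)-1)$. At $\tau=t-t_y$ we have $|c|\le d_y^2/2$ and $|c'|\le d_y$, and all higher derivatives are bounded by one. Every partial derivative of $\tilde V_y$ in $(\phi,r)$ is therefore bounded by
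$$W_y=1+2M\rho(1+d_y^2).$$

We have $\partial L_y=L_y(\partial\tilde V_y-\sum_{y'}L_{y'}\partial\tilde V_{y'})$. A derivative of order $k$ of $\sum_yaL_y$ is thus a sum of boundedly many products of averages under the weights $L_y$. Each product contains at most $k$ derivatives of the utilities. By Hölder's inequality, the derivative is bounded by $C\sum_yL_yW_y^k$, where $C$ denotes constants depending only on $k$ and $M$.

The terms with $d_y<2\pi$ contribute at most $C(1+\rho)^k$. For the others, (3.4) gives $L_y\le e^{-0.03M\rho d_y^2}$, and hence $L_yW_y^k\le Ce^{-0.02M\rho d_y^2}$. Each interval $[2\pi l,2\pi(l+1))$ contains at most eight of the $d_y$, so these terms add up to at most $C\rho^{-1/2}$. The bound $C((1+\rho)^k+\rho^{-1/2})$ is integrable and independent of $(m,\phi,r)$. We may differentiate under the expectation, and (i) follows.

For (ii), take $t\in[0,2\pi)$ and let $y_0$ be the nearest alternative, of class $a_0$. It is unique for almost every $(t,\phi)$. By (3.4),
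$$\Big|\sum_yaL_y-a_0\Big|\le2\min\Big\{1,\sum_{y\ne y_0}e^{-M\rho(d_y^2-d^2)/25}\Big\}.$$
The last sum only increases if we let $j$ range over $\mathbb Z$ and measure distances on the real line. The resulting bound does not depend on $m$, and it tends to zero almost everywhere as $M\to\infty$. By dominated convergence and (3.3), $q(\cdot,1)$ tends to $1-2\bar\phi/\pi$ in $L^1(0,\pi)$, uniformly in $m$. All these functions are bounded by one, and the limit has mean square $\frac12\cdot\frac14+\frac12\cdot\frac1{12}=\frac16>0.165$. □

We fix this $M$ from now on. For $n\ge2$ and a unit vector $w\in\mathbb R^n$, set
$$m=n^5,\qquad z=1+\mathrm i\,n^{-4}\,w^Tx.$$
The utilities (3.1) are then affine in $x$ and linear in $(\gamma_1,\gamma_2)$. They define a model of the form (2.2) with $\mu=0$ and two factors. We denote its parameter by $\theta_w$; the entries of $\theta_w$ are bounded by $MJ^2$. By Lemma 3.1,
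$$P_{(j,s,a)}(x,\theta_w)=\frac{1+a\,Q(w^Tx)}J,\qquad Q(u)=R(nu,\,u/n^2),\tag{3.5}$$
where
$$R(t,v)=q\Big(t+n^5\big(\arctan(v/n^2)-v/n^2\big),\ \sqrt{1+v^2/n^4}\Big).$$
The shift in the first argument is $-v^3/(3n)+\cdots$, and each of its derivatives is $O(1/n)$ on $[-1,1]$. Lemma 3.2 shows that each partial derivative of $R$ is bounded on $\mathbb R\times[-1,1]$, uniformly in $n$. Since $q$ is odd and periodic, $R(\cdot,v)$ is $2\pi$-periodic with mean zero for every $v$.

### 3.2. The reduction

The function $Q(u)$ is close to the periodic function $q(nu,1)$. Their difference is only polynomially small, however, and cannot be ignored in a large sample. We therefore represent $Q$, to any polynomial accuracy, as a sum of periodic functions with slightly different frequencies.

**Lemma 3.3.** *Fix an integer $D\ge1$. For each $n$ there are $2\pi$-periodic functions $f_0,\dots,f_D$ with mean zero such that*
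$$\sup|f_0|\le\tfrac{13}{14}+O(1/n),\qquad\sup|f_l|=O(1/n)\quad(l\ge1),$$
*and, for all $u\in\mathbb R$ and $\nu\sim N(0,n^{-2})$,*
$$\Big|Q(u)-\sum_{l=0}^DE_\nu f_l\big((n+l/n)u+\nu\big)\Big|\le C\Big(\frac{1+|u|}n\Big)^{D+1}.\tag{3.6}$$
*The constants depend only on $D$. The $f_l$ can be evaluated within $n^{-D-1}$ in time polynomial in $n$.*

*Proof.* Let $R_k=\partial_v^kR(\cdot,0)/k!$. For $|u|\le n$, Taylor's formula gives
$$Q(u)=\sum_{k=0}^D(u/n^2)^kR_k(nu)+O(|u/n|^{D+1}).\tag{3.7}$$
Each $R_k$ is periodic with mean zero, so it is the $k$-th derivative of a periodic function $S_k$ with mean zero. The $S_k$ and each of their derivatives are bounded uniformly in $n$, and $S_0=q(\cdot,1)$.

Define constants $c_{kl}$ by the Vandermonde systems
$$\sum_{l=0}^Dc_{kl}\,l^{\,p}=k!\,\mathbf 1[p=k],\qquad p=0,\dots,D.$$
In particular $c_{0l}=\mathbf 1[l=0]$. A second use of Taylor's formula yields
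$$\sum_lc_{kl}S_k(t+lh)=h^kR_k(t)+O(|h|^{D+1}).$$
Put $F_l=\sum_{k=0}^Dn^{-k}c_{kl}S_k$. Taking $t=nu$ and $h=u/n$, and comparing with (3.7), we obtain
$$Q(u)=\sum_lF_l\big((n+l/n)u\big)+O(|u/n|^{D+1}).$$
This also holds for $|u|>n$, because $Q$ and the $F_l$ are bounded.

To compensate for the noise, let
$$f_l=\sum_{k=0}^D\frac{(-1)^k}{k!\,(2n^2)^k}F_l^{(2k)}.$$
Expanding in $\nu$ gives
$$E_\nu f_l(t+\nu)=\sum_{k=0}^D\frac{f_l^{(2k)}(t)}{k!\,(2n^2)^k}+O(n^{-2D-2})=F_l(t)+O(n^{-2D-2}),$$
which proves (3.6). The bounds on $f_l$ follow from $f_l=\mathbf 1[l=0]\,q(\cdot,1)+O(1/n)$ and Lemma 3.1.

Finally, each $f_l$ is a fixed finite combination of integrals in a bounded number of variables. The integrands are explicit, and they and their first derivatives are bounded by polynomials in $n$ and $\rho$. Truncation at $\rho\le n$ and Riemann sums give the stated accuracy in polynomial time. □

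Let $\mathcal D_w$ be the law of $(x,y)$ when $x\sim N(0,\mathrm{Id}_n)$ and $y$ follows the model $\theta_w$. Let $\mathcal D_0$ be the law with the same $x$ and with $y$ uniform and independent of $x$. We can now prove our main result.

**Theorem 3.1 (Indistinguishability from random choice).** *Consider the two-factor models $\theta_w$, with $J=4n^5$ alternatives.*

*(i) For all large $n$ and every $w$,*
$$E_{\mathcal D_w}[\ln P_y(x,\theta_w)]\ge-\ln J+0.082.$$

*(ii) Assume A.0, and let $w$ be uniform on the unit sphere. For every polynomial $I=I(n)$, a sample of size $I$ from $\mathcal D_w$ is indistinguishable from a sample of size $I$ from $\mathcal D_0$.*

*Proof.* Let $u=w^Tx\sim N(0,1)$. We have $Q(u)=q(nu,1)+O(|u|/n^2)$, and the law of $nu$ modulo $2\pi$ tends to the uniform law in total variation. By Lemma 3.2, for large $n$,
$$E[Q(u)^2]\ge0.164.\tag{3.8}$$
From (3.5),
$$E[\ln(JP_y)]=\tfrac12E\big[(1+Q)\ln(1+Q)+(1-Q)\ln(1-Q)\big]\ge\tfrac12E[Q^2],$$
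which proves (i).

For (ii), choose $D$ with $I\le n^D$ for large $n$, and take the functions of Lemma 3.3. Put $\pi_0=27/28$ and $\pi_l=1/(28D)$ for $1\le l\le D$. Then $|f_l|\le\pi_l$ for large $n$. Let $\lambda_l=1+l/n^2$, and let $g_l$ be the density of $N(0,\lambda_l^{-2}\mathrm{Id}_n)$. For large $n$ and $\|x\|^2\le2n$,
$$\frac{g_0(x)}{g_l(x)}=\lambda_l^{-n}e^{(\lambda_l^2-1)\|x\|^2/2}\le2.$$
We transform an input pair $(x',b)$ as follows.

1. Draw $l$ with probability $\pi_l$, and set $x=x'/\lambda_l$.
2. Discard the pair if $\|x\|^2>2n$. Otherwise keep it with probability $g_0(x)/(2g_l(x))$.
3. Draw $a\in\{\pm1\}$ with mean $f_l(b)/\pi_l$, draw $(j,s)$ uniformly, and return $(x,(j,s,a))$.

Suppose that the input follows (2.3). Then $b=(n+l/n)w^Tx+\nu$ modulo $2\pi$, and Step 2 does not involve $\nu$. The output has sub-probability density
$$\tfrac12\,\mathbf 1[\|x\|^2\le2n]\;g_0(x)\;\frac1J\Big(1+a\sum_lE_\nu f_l\big((n+l/n)w^Tx+\nu\big)\Big).$$
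The event $\|x\|^2>2n$ has exponentially small probability under $g_0$. By (3.6), a pair that is kept has a law within total variation $O(n^{-D-1})$ of $\mathcal D_w$, uniformly in $w$.

Suppose instead that $b$ is uniform and independent of $x'$. Since each $f_l$ has mean zero, a pair that is kept has a law exponentially close to $\mathcal D_0$. In both cases, numerical evaluation of the $f_l$ adds an error $O(n^{-D-1})$.

From $4I+n$ inputs we keep at least $I$ with probability tending to one. Given $w$, the first $I$ of these are independent, so their joint law is within $O(In^{-D-1})=o(1)$ of the intended one. A polynomial-time test with non-vanishing advantage between the two samples would thus contradict A.0. □

### 3.3. Likelihood maximization and prediction

In the next statement, the fitted model has the form (2.2), with a free mean and any number of factors between $2$ and $K$. Let $N$ be its number of parameters. Let $S=[-n^c,n^c]^N$, where $c$ is any constant large enough for $S$ to contain the $\theta_w$.

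**Corollary 3.1.** *Assume A.0. Let $w$ be uniform, and let the data be a sample from $\mathcal D_w$ of polynomial size $I\ge nN$. Let $\hat\theta\in S$ be the output of any polynomial-time algorithm. Then, for every fixed $\eta>0$, with probability tending to one,*
$$LL(\hat\theta)\le-\ln J+\eta,\qquad\text{whereas}\qquad\max_{\theta\in S}LL(\theta)\ge-\ln J+0.08.$$

*Proof.* The variables $\ln(JP_{y_i}(x_i,\theta_w))$ are bounded, by Lemma 3.1. The second inequality thus follows from Theorem 3.1(i) and Chebyshev's inequality.

For the first, put $\delta=\eta/4$. Simulation with polynomially many draws gives numbers $\hat p_i\geq0$ such that $J|\hat p_i-P_{y_i}(x_i,\hat\theta)|\le\delta$ for all $i$, with probability tending to one. On this event, the computable statistic
$$Z=\frac1I\sum_i\ln(J\hat p_i+\delta)$$
is at least $LL(\hat\theta)+\ln J$. By Theorem 3.1(ii), it suffices to show that $P[Z>\eta]\to0$ under $\mathcal D_0$.

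With probability tending to one, $\|x_i\|^2\le2n$ for all $i$. For such covariates, $JP_y(x,\cdot)$ has a Lipschitz constant polynomial in $n$. There is therefore a fixed grid of $e^{O(N\ln n)}$ points such that each $\theta\in S$ has a grid point $\theta'$ with $J|P_y(x,\theta)-P_y(x,\theta')|\le\delta$ for all $y$ and all such $x$. For some grid point, then,
$$e^{IZ}\le\prod_i\big(JP_{y_i}(x_i,\theta')+3\delta\big).$$
For fixed $\theta'$, this product has expectation $(1+3\delta)^I$ under $\mathcal D_0$. Markov's inequality and a union bound give
$$P[Z>4\delta]\le e^{O(N\ln n)-\delta I}+o(1)\to0.\qquad\square$$

The value $-\ln J$ is attained at $\theta=0$. On these data, any solution of (2.1) found in polynomial time, locally optimal or not, is asymptotically no better than the model that ignores all covariates.

**Corollary 3.2.** *Let $w$ be uniform and let the data come from $\mathcal D_w$. Under A.0, every predictor whose sample size and running time are polynomial in $n$ has error at least $0.16$ for large $n$. Without the restriction on time, there is a predictor whose error tends to zero whenever $I/(n\ln n)\to\infty$.*

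*Proof.* Let $\hat Q=\sum_ya\hat P_y$, and let $a'$ be the class chosen by the new individual. Consider the test that accepts with probability $(1+\hat Qa')/2$. Under $\mathcal D_0$ it accepts with probability $1/2$. Theorem 3.1 therefore gives $E[\hat QQ]=E[\hat Qa']\to0$ under $\mathcal D_w$. By (3.8), the error is at least
$$E|Q-\hat Q|\ge E[Q(Q-\hat Q)]\ge0.164-o(1).$$

For the second claim, note that $Q$ is $O(n)$-Lipschitz on $[-n^2,n^2]$. An $n^{-2}$-net of the sphere can be chosen with $e^{O(n\ln n)}$ points, and it contains a $\tilde w$ with $E(Q(\tilde w^Tx)-Q(w^Tx))^2=o(1)$. Fit the observed classes by least squares over this net. Hoeffding's inequality and a union bound show that the mean squared error of the fitted function tends to zero, and (3.5) gives the predictor. □

Two variants of Theorem 3.1 follow at once. Adding polynomially many irrelevant normal covariates makes $J$ and the parameters smaller than any prescribed positive power of the number of covariates. Also, $k$ independent individuals can be viewed as one individual choosing among $J^k$ bundles with additive utilities. With $2k$ factors, the undetectable gain in log-likelihood is then $0.082\,k$, for any fixed $k$.

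## 4. Intractability with independent coefficients

The previous models have correlated coefficients, many alternatives and large utilities. We now show that an obstruction remains without these features. Let $\mathcal M(J,B)$ be the class of normal mixed logit models with $J$ alternatives, any number $K$ of coefficients, each with second moment at most one, and any distribution of attributes satisfying $\|x_y\|_1\le B$.

**Lemma 4.1.** *Fix $k\ge1$ and let $J=2^{k+2}$. There are constants $B$ and $\varepsilon\in(0,\frac12]$ and, for every $n$, attribute matrices $X(A)$ with $K=(k+1)(n+1)$ columns, indexed by the $k$-subsets of $\{1,\dots,n\}$, with the following property. The alternatives are split equally between two classes $a=\pm1$. For every $\sigma\in\{0,1\}^n$, some model in $\mathcal M(J,B)$ with independent centred coefficients gives each alternative of class $a$ the probability*
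$$P_y(X(A))=\frac1J\Big(1+a\,\varepsilon\,(-1)^{\sum_{i\in A}\sigma_i}\Big).\tag{4.1}$$

*Proof.* For $0\le l\le k$, take independent coefficients $\beta_{l0}\sim N(0,1)$ and $\beta_{li}\sim N(0,\sigma_i)$, $1\le i\le n$. Index the alternatives by $(g,a)\in\{\pm1\}^{k+1}\times\{\pm1\}$. For constants $\lambda_l>0$ and $\tau_l$ to be chosen, define the attributes through
$$V_{(g,a)}=\sum_{l=0}^kg_l(1+a\tau_l)Z_l,\qquad Z_l=\sqrt{\lambda_l}\Big(\beta_{l0}+\sum_{i\in A}\beta_{li}\Big).$$
With $u=\sum_{i\in A}\sigma_i\in\{0,\dots,k\}$, the $Z_l$ are independent $N(0,\lambda_l(1+u))$ variables. Changing their signs shows that alternatives of the same class are equally likely. Since $\sum_ge^{V_{(g,a)}}=\prod_l2\cosh((1+a\tau_l)Z_l)$, the choice probabilities are $(1+a\,q_u(\tau))/J$, where
$$q_u(\tau)=E\tanh\Big(\frac12\sum_l\ln\frac{\cosh((1+\tau_l)Z_l)}{\cosh((1-\tau_l)Z_l)}\Big).$$
These functions are continuously differentiable, with $q_u(0)=0$ and
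$$\frac{\partial q_u}{\partial\tau_l}(0)=h(\lambda_l(1+u)),\qquad h(v)=E[Z\tanh Z],\quad Z\sim N(0,v).$$

We claim that the $k+1$ functions $\lambda\mapsto h(\lambda(1+u))$ are linearly independent on $(0,\infty)$. Since $0<h(v)\le\min(v,\sqrt v)$, we have, for $\frac12<p<1$,
$$\int_0^\infty h(\lambda(1+u))\,\lambda^{-p-1}d\lambda=C_p(1+u)^p,\qquad0<C_p<\infty.$$
A linear relation would thus give one among the functions $p\mapsto(1+u)^p$ on an interval, which is impossible.

We can therefore choose $\lambda_0,\dots,\lambda_k$ so that the matrix $(h(\lambda_l(1+u)))_{u,l}$ is nonsingular. By the inverse function theorem, for a small enough $\varepsilon>0$ there is a $\tau$ with $q_u(\tau)=\varepsilon(-1)^u$ for all $u$. These choices depend only on $k$, and so does the resulting bound on $\|x_y\|_1$. □

**Theorem 4.1.** *Assume A.1. For every $c$ there are constants $J$, $B$ and $\eta>0$ such that no predictor running in time $O(K^c)$ has error at most $\eta$ on all models in $\mathcal M(J,B)$ with independent centred coefficients.*

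*Proof.* Take the $k$ that A.1 provides for the exponent $c+2$. Apply Lemma 4.1, let $\eta=\varepsilon/4$, and suppose that such a predictor exists. Given a pair $(A,b)$, draw $a\in\{\pm1\}$ with mean $2\varepsilon b$, draw $g$ uniformly, and form the observation $(X(A),(g,a))$. Under (2.4), this observation follows (4.1). If $b$ is uniform and independent of $A$, so is $(g,a)$.

Run the predictor on such observations, and let $\hat Q=\sum_ya\hat P_y$. Let $a'$ be the class chosen by the new individual. Under (2.4), Markov's inequality shows that $\hat Q$ has the sign of $(-1)^u$ with probability at least $3/4$. Hence $E[a'\,\mathrm{sign}\,\hat Q]\ge\varepsilon/2$ for every $\sigma$. When $b$ is independent of $A$, this expectation is zero. A constant number of repetitions separates the two cases with advantage at least $2/3$, in time $O(n^{c+2})$.

The finitely many real constants of Lemma 4.1 need only be supplied within $n^{-c-1}$, after increasing $B$ by one. This changes the law of the $O(n^c)$ observations used by $o(1)$ in total variation. We have contradicted A.1. □

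## 5. Application to price experiments

The lower bounds exploit data that show which alternatives are chosen, but not how individuals substitute between them. We now prove that small price experiments supply enough of this information to remove the obstruction of Theorem 4.1. No computational assumption is used in this section.

### 5.1. Monotone moment equations

Let $d=J-1$ and measure utilities relative to alternative $J$. The matrix $X$ now has the $d$ rows $(x_y-x_J)^T$. With a perturbation $p\in\mathbb R^d$ of relative prices, the utility vector is $X\beta-\alpha^*p$. At relative utilities $v$, alternative $J$ is chosen with probability
$$\ell(v)=\Big(1+\sum_{y=1}^de^{v_y}\Big)^{-1}.$$

**A.2** The perturbation $p$ is observed and is independent of $(X,\beta,\epsilon)$. Its law $\pi$ is known and has a compact support with nonempty interior. The coefficient $\alpha^*$ is nonrandom and lies in a known compact interval $\mathcal A$ that excludes zero.

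The support may be arbitrarily small.

We now parametrize the normal law of $\beta$ by the moment matrix $\theta=E[\bar\beta\bar\beta^T]$, where $\bar\beta=(1,\beta^T)^T$. Moment matrices are exactly the positive semidefinite matrices whose first diagonal entry is one. Let $\Theta$ be a compact convex set of them that contains the true value $\theta^*$. Given $X$, the moment matrix of $X\beta$ is
$$\xi(\theta)=\bar X\theta\bar X^T,\qquad\bar X=\mathrm{diag}(1,X),$$
which is linear in $\theta$. We use the operator norm for $\bar X$, and the Frobenius norm and inner product for other matrices. Put
$$\Delta(\theta)=E\|\xi(\theta)-\xi(\theta^*)\|^2.$$

**A.3** We have $E\|\bar X\|^4<\infty$, and there is a known constant $H$ such that, for all $\theta\in\Theta$,
$$E\Big[\|\xi(\theta)-\xi(\theta^*)\|^2\big(\mathrm{tr}\,\xi(\theta)+\mathrm{tr}\,\xi(\theta^*)\big)^{3/2}\Big]\le H\,\Delta(\theta).$$

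The inequality holds for any distribution of attributes under which $\mathrm{tr}\,\xi(\theta)$ is uniformly bounded. It does not require identification.

The next lemma supplies the instruments. They make the observed choice an approximate measurement of the first two moments of the utilities.

**Lemma 5.1.** *Assume A.2, and let $\alpha\ne0$ and $\eta>0$. There is a polynomial map $T$ from $\mathbb R^d$ to the symmetric $J\times J$ matrices such that all first and second partial derivatives of*
$$v\mapsto\int T(p)\,\ell(v-\alpha p)\,\pi(dp)-\bar v\bar v^T$$
*have norm at most $\eta(1+\|v\|^2)$ on $\mathbb R^d$.*

*Proof.* We argue entry by entry. Consider the $C^2$ functions $f$ for which $\partial^\kappa f/(1+\|v\|^2)$ vanishes at infinity whenever $1\le|\kappa|\le2$. Take as seminorm the largest supremum of these ratios. We must show that each polynomial of degree at most two lies in the closure of the functions $\int T(p)\ell(\cdot-\alpha p)\pi(dp)$, with $T$ a scalar polynomial.

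By the Hahn–Banach and Riesz theorems, it suffices to consider a functional
$$\Phi(f)=\sum_{1\le|\kappa|\le2}\int\partial^\kappa f\,d\nu_\kappa,\qquad\int(1+\|v\|^2)\,d|\nu_\kappa|<\infty,$$
that vanishes on these functions, and to show that it vanishes on such polynomials.

Let $F(c)=\Phi(\ell(\cdot-c))$. Then $\int T(p)F(\alpha p)\pi(dp)=0$ for every polynomial $T$. By the Weierstrass theorem and continuity, $F(\alpha p)=0$ on the support of $\pi$. The function $\ell$ is holomorphic and bounded by one on the tube $\max_y|\mathrm{Im}\,v_y|<\pi/2$. Cauchy's estimates show that $F$ is real analytic. Since it vanishes on an open set, $F\equiv0$.

Now $\ell(v-c)$ is the distribution function of $(\epsilon_y-\epsilon_J)_{y\le d}$, evaluated at $c-v$. The density $\psi$ of this vector is a constant times a product of $J$ logit probabilities. Its derivatives are thus bounded by multiples of $\psi$, and are integrable. Differentiating $F$ once in each coordinate gives
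$$\sum_\kappa(-1)^{|\kappa|}(\partial^\kappa\psi)*\nu_\kappa=0.$$
Taking Fourier transforms, we obtain $\hat\psi(\omega)\,\Phi(e^{-\mathrm i\omega^Tv})=0$. The factor $\hat\psi$ is a product of Gumbel characteristic functions. These are values of the gamma function, so $\hat\psi$ has no zero. Hence $\Phi(e^{-\mathrm i\omega^Tv})=0$ for all $\omega$. The moment condition on the $\nu_\kappa$ allows us to differentiate twice at $\omega=0$, which gives $\Phi(v_y)=\Phi(v_yv_{y'})=0$. Clearly $\Phi(1)=0$ as well. □

The derivatives of $\ell$ are bounded, and so is $p$. A map $T$ that works at $\alpha$ with tolerance $\eta/2$ therefore works with tolerance $\eta$ after small changes of $\alpha$ and of its coefficients. By compactness, finitely many maps with rational coefficients serve all of $\mathcal A$.

Given $\theta$, $\alpha$ and an observation $(X,p,y)$, take one draw $\tilde\beta$ from the normal law with moment matrix $\theta$. With $T$ the map serving $\alpha$, set
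$$G(\theta,\alpha)=\big(\ell(X\tilde\beta-\alpha p)-\mathbf 1[y=J]\big)\,\bar X^TT(p)\bar X.\tag{5.1}$$
Below, $C$ denotes constants that depend only on $J$, $H$, $\pi$ and $\mathcal A$.

**Lemma 5.2.** *Assume A.2 and A.3. If $\eta$ is small enough in terms of $J$ and $H$, then for all $\theta\in\Theta$ and $\alpha\in\mathcal A$,*
$$\langle E\,G(\theta,\alpha),\theta-\theta^*\rangle\ge\tfrac14\Delta(\theta)-C(\alpha-\alpha^*)^2.\tag{5.2}$$

*Proof.* Write $E_\xi$ for expectation under the normal law on $\mathbb R^d$ with moment matrix $\xi$. Along the segment $\xi_t$ from $\xi_0$ to $\xi_1$, let $m_t$ and $\Sigma_t$ be the mean and covariance. We have
$$\|\dot m_t\|\le\|\xi_1-\xi_0\|,\qquad\|\dot\Sigma_t\|\le(1+2\|m_t\|)\|\xi_1-\xi_0\|,$$
and $1+\|m_t\|^2\le E_{\xi_t}(1+\|v\|^2)=\mathrm{tr}\,\xi_t$. Gaussian interpolation gives
$$\frac d{dt}E_{\xi_t}f=\dot m_t^TE_{\xi_t}\nabla f+\tfrac12\langle\dot\Sigma_t,E_{\xi_t}\nabla^2f\rangle,$$
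singular covariances being handled by a limit. Suppose that the first and second derivatives of $f$ are bounded by $\eta(1+\|v\|^2)^k$, with $k\in\{0,1\}$. Then
$$\|E_{\xi_1}f-E_{\xi_0}f\|\le C_J\,\eta\,\|\xi_1-\xi_0\|\,(\mathrm{tr}\,\xi_0+\mathrm{tr}\,\xi_1)^{k+1/2},\tag{5.3}$$
where $C_J$ depends only on $J$.

Keep $T$ fixed and let $\Psi_\alpha(\xi)=E_\xi\int T(p)\ell(v-\alpha p)\pi(dp)$. Write $\xi=\xi(\theta)$ and $\xi^*=\xi(\theta^*)$. By A.2, the left side of (5.2) equals
$$E\langle\Psi_\alpha(\xi)-\Psi_{\alpha^*}(\xi^*),\ \xi-\xi^*\rangle.$$
Since $E_\xi[\bar v\bar v^T]=\xi$, Lemma 5.1, inequality (5.3) with $k=1$, and A.3 yield
$$E\langle\Psi_\alpha(\xi)-\Psi_\alpha(\xi^*),\ \xi-\xi^*\rangle\ge(1-C_J\eta H)\Delta(\theta)\ge\tfrac12\Delta(\theta)$$
for $\eta\le1/(2C_JH)$. Moreover $\|\Psi_\alpha(\xi^*)-\Psi_{\alpha^*}(\xi^*)\|\le C|\alpha-\alpha^*|$. The remaining term is thus at most $C|\alpha-\alpha^*|\sqrt{\Delta(\theta)}$ in absolute value, and Young's inequality gives (5.2). □

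The approximation in Lemma 5.1 causes no bias, because $E\,G(\theta^*,\alpha^*)=0$ for every $T$. One fixed tolerance $\eta$ therefore suffices for all sample sizes.

### 5.2. Global convergence

Let $\mathrm{diam}\,\Theta\le D_1$ and $E\|\bar X\|^4\le D_2^2$, where $D_1,D_2\ge1$ are known. Starting from any $\theta_1\in\Theta$, we iterate
$$\theta_{i+1}=\Pi_\Theta\big(\theta_i-h\,G_i(\theta_i,\alpha)\big),\qquad h=\frac{D_1}{D_2\sqrt I},\tag{5.4}$$
where $G_i$ uses observation $i$ and $\Pi_\Theta$ is the projection onto $\Theta$. Let $\hat\theta(\alpha)$ be the average of $\theta_1,\dots,\theta_I$. We write $P(X,p;\theta,\alpha)$ for the vector of choice probabilities.

**Theorem 5.1 (Global convergence).** *Assume A.2 and A.3.*

*(i) If $\alpha^*$ is known, then $\hat\theta=\hat\theta(\alpha^*)$, which uses one draw per individual, satisfies*
$$E\sup_{p\in\mathbb R^d}\|P(X,p;\hat\theta,\alpha^*)-P(X,p;\theta^*,\alpha^*)\|^2\le\frac{CD_1D_2}{\sqrt I}.$$

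*(ii) If $\alpha^*$ is unknown, then $2I$ observations and $O(I^{5/4})$ draws and projections give $(\hat\theta,\hat\alpha)$ with*
$$E\|P(X,p;\hat\theta,\hat\alpha)-P(X,p;\theta^*,\alpha^*)\|^2\le C\,\frac{D_1D_2+\sqrt{\ln I}}{\sqrt I}.$$

*The expectations are over the data, the draws and a new individual. The constant $C$ does not depend on $K$.*

*Proof.* Since the projection is nonexpansive,
$$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-2h\langle G_i,\theta_i-\theta^*\rangle+h^2\|G_i\|^2.$$
By (5.1), $E\|G_i\|^2\le CD_2^2$. The iterate $\theta_i$ is independent of observation $i$, so Lemma 5.2 applies conditionally on $\theta_i$. Summing over $i$ and using the convexity of $\Delta$, we obtain
$$E\,\Delta(\hat\theta(\alpha))\le\frac{CD_1D_2}{\sqrt I}+C(\alpha-\alpha^*)^2.\tag{5.5}$$
The logit probabilities have bounded derivatives. Inequality (5.3) with $k=0$, together with A.3 and $\mathrm{tr}\,\xi\ge1$, gives
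$$E_X\sup_p\|P(X,p;\theta,\alpha^*)-P(X,p;\theta^*,\alpha^*)\|^2\le C\Delta(\theta).\tag{5.6}$$
This proves (i).

For (ii), run (5.4) on the first $I$ observations for each $\alpha$ in a grid of $\mathcal A$ with mesh $I^{-1/4}$. On the support of $\pi$, the probabilities are Lipschitz in $\alpha$. By (5.5) and (5.6), the grid point nearest to $\alpha^*$ has expected squared error at most $CD_1D_2/\sqrt I$.

We select a candidate with the other $I$ observations. For each candidate and each observation, compute logit probability vectors $L'$ and $L''$ from two independent draws, and form the score $\langle L',L''\rangle-2L'_y$. This score is bounded. Its mean is the candidate's mean squared error, up to a constant common to all candidates. By Hoeffding's inequality, the expected largest deviation of the average scores from their means is at most $C\sqrt{(1+\ln I)/I}$. Choosing the smallest average score proves (ii). □

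**Corollary 5.1.** *Fix $J$, $B$, $\pi$ and $\mathcal A$, and assume A.2. For every $\eta\in(0,1)$, all models in $\mathcal M(J,B)$, including those with correlated coefficients, can be predicted with error at most $\eta$ from*
$$O\big((K^2+\ln(1/\eta))/\eta^4\big)$$
*observations with perturbed prices. The running time is polynomial in $K$ and $1/\eta$, with an exponent that does not depend on $J$, $B$, $\pi$ or $\mathcal A$.*

*Proof.* Let $\Theta$ consist of the moment matrices with diagonal entries at most one. Then $\mathrm{tr}\,\xi(\theta)\le1+4dB^2$, so A.3 holds with $H$ independent of $K$. We may take $D_1=2(K+1)$ and $D_2=O(1)$. Theorem 5.1(ii) and the Cauchy–Schwarz inequality give the sample size. The instruments are fixed rational polynomials. Each projection is a semidefinite least-squares problem, solvable to any inverse polynomial accuracy in polynomial time, and such accuracy preserves (5.5). □

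## 6. Conclusion

Under A.0, the restriction to local solutions in the convergence theory of [3] cannot be removed by any general polynomial-time method. Two normal factors suffice to make likelihood maximization and prediction intractable, on correctly specified data with normal covariates. Under A.1, independent coefficients and bounded attributes still rule out a uniform running-time exponent. Small price experiments restore such an exponent when the price coefficient is nonrandom and bounded away from zero.

The lower bounds concern constructed families of models, and they do not imply that a given application is hard. The constant in Theorem 5.1 is not explicit and may grow quickly with $J$, with the scale of the utilities, and as the perturbations shrink. That theorem therefore gives no polynomial bound in the regime of Section 3. It remains open whether small price experiments suffice in that regime, whether the price coefficient may be random, and whether a single normal factor already causes intractability.
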